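# ON THE UNCAPACITATED PLANT LOCATION PROBLEM WITH THREE PLANTS: A SHORT PROOF OF THE FACET THEOREM

Claude

*Autonomous unpublished manuscript*

**Résumé :**

Cho, Johnson, Padberg et Rao ont déterminé les facettes du polytope de localisation sans capacités, dans sa formulation par ensembles stables, pour trois installations et au moins trois destinations. Nous en donnons une preuve courte et élémentaire, qui établit aussi la propriété de décomposition entière de ce polytope.

**Abstract :**

Cho, Johnson, Padberg and Rao determined the facets of the node-packing polytope of the uncapacitated plant location problem with three plants and at least three destinations. A short, elementary proof of their theorem is given. It writes an integer vector as a sum of node packings by removing one packing at a time. The same argument shows that this polytope has the integer decomposition property.

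## 1. Introduction.

In the uncapacitated plant location problem one decides which plants to open and which open plant serves each destination. The problem can be written as a node-packing problem, so the clique and odd-cycle inequalities studied by Padberg [10] apply to it. Families of facets were found by Guignard [7] and by Cornuéjols and Thizy [5]; see [6] for later work.

Cho, Johnson, Padberg and Rao [3, Theorem 6.1] proved that, with three plants and at least three destinations, the non-trivial facets are exactly the inequalities of certain cycles of length 9. They first derive a series of necessary conditions on the coefficients of an unknown facet. From these they determine its support, and then show that its non-zero coefficients are equal. They rely on [10] for the clique facets and on [7] for the converse. The case of three destinations is treated in [4].

Recently, Lee [9, Theorem 15] gave a different, short proof of the linear description of the face on which all demands are met. He assigns weights to the sets of open plants and identifies a Minkowski sum of simplices with the base polytope of a submodular function. He then eliminates the weights by linear programming duality, using the eight vertices of a dual polyhedron.

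Our purpose is to prove the whole theorem of [3] by a more direct argument. We scale a point of the proposed polytope to an integer vector and subtract one packing from it. There are two cases, and in each the packing can be written down. No analysis of facet coefficients, auxiliary weights, submodularity or duality is needed. The only outside facts used are textbook properties of polyhedra, stated in section 2.

Removing a packing that meets all heaviest cliques is a classical method of colouring, which goes back to König's edge-colouring theorem [8]. The stronger conclusion that it gives here is the integer decomposition property of Baum and Trotter [1]. Benchetrit [2] proved that property for some classes of claw-free graphs described by clique and odd-cycle inequalities; our graph contains claws. The inequality that governs our second case also appears in Lee [9, Lemma 16], as a sufficient condition for membership in the integer hull. What is contributed here is the choice of the packing.

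Section 2 fixes the notation and section 3 introduces the cycle inequalities. Section 4 contains the decomposition argument. In section 5 we read off the facets.

## 2. Problem formulation and notation.

Throughout, the set of plants is $P=\{1,2,3\}$ and the set of destinations is $D=\{1,\dots,d\}$, with $d\ge 3$. As in [3], $x_{ij}=1$ means that plant $i$ serves destination $j$, and $y_i=1$ means that plant $i$ is *closed*. The constraints are

$$x_{1j}+x_{2j}+x_{3j}\le 1\qquad (j\in D),\tag{2.1}$$

$$x_{ij}+y_i\le 1\qquad (i\in P,\ j\in D),\tag{2.2}$$

$$x_{ij}\ge 0,\quad y_i\ge 0\qquad (i\in P,\ j\in D).\tag{2.3}$$

We use the following notation.

1) $L_I$ is the convex hull of the 0-1 solutions of (2.1)–(2.3). It contains the origin and the unit vectors, so it is full-dimensional. The inequalities (2.1)–(2.3) and their positive multiples are called *trivial*.

2) The intersection graph has one node for each variable, named after that variable. Two nodes are adjacent if they lie in a common *triangle* $\{x_{1j},x_{2j},x_{3j}\}$ or *link* $\{x_{ij},y_i\}$. By a *clique* we always mean a triangle or a link.

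3) A *packing* is a set of pairwise non-adjacent nodes. The 0-1 solutions of (2.1)–(2.3) are the incidence vectors $\chi^S$ of the packings $S$.

4) A vector $w=(x,y)$ gives each node $v$ a *weight* $w_v$. We write $w(K)=\sum_{v\in K}w_v$ and $Y=\{y_1,y_2,y_3\}$.

**Remark 2.1.** Allowing fractional $x_{ij}$ does not change $L_I$. Indeed, for a fixed 0-1 vector $y$, the vector $x$ ranges over a product of simplices with 0-1 vertices.

**Remark 2.2.** We use two standard facts [11, Chapter 8]. A polytope defined by rational inequalities is the convex hull of its vertices, and these are rational. If a finite system of inequalities defines a full-dimensional polytope, and no inequality can be deleted without enlarging the solution set, then the facet-defining inequalities are exactly the positive multiples of those in the system.

## 3. Valid inequalities.

For distinct destinations $a,b,c$, let $C(a,b,c)$ be the set of nodes of the cycle

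$$y_1,\ x_{1c},\ x_{2c},\ y_2,\ x_{2a},\ x_{3a},\ y_3,\ x_{3b},\ x_{1b}.$$

By a *cycle* we always mean one of these sets. Renumbering the plants permutes the cycles among themselves. A packing contains at most four nodes of a cycle of length 9, so the inequalities

$$(x_{2a}+x_{3a})+(x_{1b}+x_{3b})+(x_{1c}+x_{2c})+y_1+y_2+y_3\le 4\tag{3.1}$$

are valid for $L_I$. For an integer $n\ge0$, put

$$Q_n=\{w\ge 0 \mid w(K)\le n \text{ for all cliques } K,\ \ w(C)\le 4n \text{ for all cycles } C\}.$$

Thus $Q_1$ is the polytope defined by (2.1)–(2.3) and (3.1). We have $L_I\subseteq Q_1$, $Q_n=nQ_1$ and $Q_0=\{0\}$.

**Remark 3.1.** Suppose $w\ge0$ and $w(K)\le m$ for all cliques $K$. Then a cycle $C$ satisfies $w(C)\le 4m$ in each of the following situations.

(a) *Some node of $C$ has weight zero.* The other eight nodes form four adjacent pairs, each of weight at most $m$.

(b) *$w(Y)\le m$.* Each of the three bracketed sums in (3.1) is also at most $m$.

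## 4. Decomposition into packings.

**Theorem 4.1.** *Let $n\ge1$ be an integer and let $w$ be an integer vector in $Q_n$. Then there is a packing $S$ such that $w-\chi^S\in Q_{n-1}$.*

**Proof:**

Call a clique *full* if its weight is $n$. Call a node *bad* if it is the only node of weight zero in a full triangle. In each of the two cases below we choose a packing $U$ that contains no bad node and meets every full clique. We then put

$$S=\{v\in U\mid w_v>0\}\cup\{v\mid w_v=n\},\qquad w'=w-\chi^S .$$

The neighbours of a node of weight $n$ have weight zero, so $S$ is a packing. Moreover, $S$ meets every full clique $K$. Indeed, if the node of $U$ in $K$ has weight zero, then, since it is not bad, the whole weight $n$ of $K$ lies on a single node. The cliques that are not full already have weight at most $n-1$. Hence $w'\ge0$ and $w'(K)\le n-1$ for all cliques $K$. It remains to choose $U$ and to check that $w'(C)\le4(n-1)$ for all cycles $C$.

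**Case 1.** *For some plant $i$, none of the nodes $x_{ij}$ is bad.* Say $i=1$, and take

$$U=\{x_{1j}\mid j\in D\}\cup\{y_2,y_3\}.$$

This set contains no bad node. It has exactly one node in every clique and four nodes in every cycle $C$. If these four nodes all belong to $S$, then $w'(C)\le 4n-4$. Otherwise one of them has weight zero, and remark 3.1(a) applies to $w'$ with $m=n-1$.

**Case 2.** *There are bad nodes $x_{1a},x_{2b},x_{3c}$.* A triangle has at most one bad node, so $a,b,c$ are distinct. For the cycle $C(a,b,c)$, each bracketed sum in (3.1) equals $n$. Hence $w(Y)\le n$. Renumber the plants so that $y_3$ is a heaviest node of $Y$. Then $y_1+y_2<n$.

Let $U$ consist of $y_3$ and, for each $j$, one of the nodes $x_{1j},x_{2j}$, chosen as follows. The links $\{x_{1j},y_1\}$ and $\{x_{2j},y_2\}$ have total weight less than $2n$, so at most one of them is full. If one is full, take its node $x_{ij}$, which has weight $n-y_i>0$. If neither is full, take a node among $x_{1j},x_{2j}$ that is not bad.

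Then $U$ is a packing without bad nodes, and it meets every triangle and every full link. Either $w(Y)=0$ or $y_3\in S$, so $w'(Y)\le n-1$. Remark 3.1(b) now applies to $w'$, with $m=n-1$, for every cycle. ∆

**Theorem 4.2.** *For each integer $n\ge1$, every integer vector in $Q_n$ is a sum of $n$ incidence vectors of packings. Consequently $L_I=Q_1$, and $L_I$ has the integer decomposition property.*

**Proof:**

For the first statement, apply theorem 4.1 $n$ times and recall that $Q_0=\{0\}$. If $w$ is a vertex of $Q_1$, then $nw$ is an integer vector of $Q_n$ for some $n\ge1$. Thus $w$ is an average of incidence vectors of packings, and so $Q_1\subseteq L_I$. The reverse inclusion was noted in section 3. Since $Q_n=nL_I$, the first statement is the integer decomposition property. ∆

## 5. Facets for three plants and at least three destinations.

We can now prove Theorem 6.1 of [3], together with the fact that the trivial inequalities define facets.

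**Theorem 5.1.** *For three plants and $d\ge3$ destinations, the facet-defining inequalities of $L_I$ are exactly the positive multiples of (2.1)–(2.3) and (3.1).*

*In particular, a non-trivial inequality $\pi x+\mu y\le1$ defines a facet if and only if there are a three-element set $J\subseteq D$ and distinct two-element sets $I_j\subseteq P$, $j\in J$, such that*

$$\mu_1=\mu_2=\mu_3=\tfrac14,\qquad \pi_{ij}=\begin{cases}\tfrac14&\text{if } j\in J \text{ and } i\in I_j,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Proof:**

By theorem 4.2, the listed inequalities define $L_I$. By remark 2.2, it suffices to give, for each of them, a point that violates it and satisfies all the others. All weights not mentioned below are zero.

1) For a non-negativity constraint, give its node the weight $-1$.

2) For a clique, give two of its nodes the weight $1$. No other clique contains both nodes, and every cycle has weight at most $2$.

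3) For a cycle $C$, give its nine nodes the weight $\frac12$, so that $w(C)=\frac92$. A clique contains at most two of these nodes, and any other cycle contains at most eight.

This proves the first statement. The second follows on dividing (3.1) by $4$, with $J=\{a,b,c\}$, $I_a=\{2,3\}$, $I_b=\{1,3\}$ and $I_c=\{1,2\}$. ∆

**Remark 5.1.** Requiring that all demands be met restricts $L_I$ to the face on which (2.1) holds with equality. On this face, with $z_i=1-y_i$, inequality (3.1) becomes

$$x_{1a}+x_{2b}+x_{3c}+z_1+z_2+z_3\ge2 .$$

Theorem 4.2 therefore also gives the description in [9, Theorem 15] for $d\ge3$, without the redundant inequalities listed there for repeated indices.
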